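# Sharp regularity requirements on the vector transport in a Riemannian quasi-Newton bundle method

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the effect of the vector transport on the restricted memory quasi-Newton bundle method of Tang, Xing, Huang and Jian is determined, for the quadratic locality measure. Their analysis requires no regularity of the transport beyond continuity. Suppose that the objective is weakly convex with Łojasiewicz exponent $\vartheta\in[1/2,1)$, the transport is Hölder continuous with exponent $\omega\in(0,1]$, the quasi-Newton operators are bounded, and the initial stepsizes are bounded away from zero. Then the objective error after $j$ serious steps is $O(j^{-\omega/(2\vartheta-\omega)})$, with linear convergence if $\omega=2\vartheta=1$, and the iterates converge if $\omega>\vartheta$. The main result is that neither conclusion can be improved. For a convex function on a flat five-dimensional manifold, isometric Hölder transports satisfying the locking condition are constructed for which the rate is attained. If $\omega\le\vartheta$, the iterates circle forever. With a merely continuous transport, convergence can be arbitrarily slow. The examples use eventually unit stepsizes and a particular choice of initial data and subgradients. They require two inequalities between the parameters, both satisfied by the published values.

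## 1 Introduction

This paper concerns the problem
$$\min f(x),\quad x\in\mathcal M,$$
for a locally Lipschitz function $f$ on a complete Riemannian manifold $\mathcal M$. A bundle method combines subgradients computed at different points. On a manifold, these must first be moved to one tangent space by a vector transport. We ask how regular the transport has to be.

Subgradient aggregation was developed by Kiwiel [2] and combined with quasi-Newton updates by Vlček and Lukšan [3]. On manifolds, Hoseini Monjezi et al. [4] studied a proximal bundle method, and Bergmann et al. [5] treated geodesically convex functions. Díaz et al. [6] proved complexity upper bounds for geodesically convex functions with inexact manifold operations. Tang et al. [1] introduced the restricted memory Riemannian quasi-Newton bundle method (RQNBM), whose subproblem has three variables. Their convergence theorems assert stationarity of cluster points, without a rate or convergence of the whole sequence.

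A distinctive feature of [1] is its class of transports. The standard definition [7] requires smoothness, and the quasi-Newton analysis of Huang et al. [8] uses a transport within $O(\|\eta\|)$ of the differentiated retraction. In [1], the transport is only continuous, isometric, and subject to the locking condition of [8].

In linear spaces, rates and convergence of iterates are usually derived from a Łojasiewicz inequality [9, 10]. For bundle methods on weakly convex functions, Atenas et al. [11] obtained linear rates under an error bound, and Xu et al. [12] obtained convergence and rates under the Kurdyka–Łojasiewicz property. These are the closest results to our upper bounds, but they involve no transport. Nonconvergent subgradient sequences were constructed in [13, 14] by means of pathological objectives. Our objective is an elementary convex function. To our knowledge, no lower bound in terms of the regularity of the transport was previously available.

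We use the quadratic locality measure, as in the experiments of [1]. The contributions are the following.

- **Upper bounds (Theorem 3.1).** For weakly convex functions with Łojasiewicz exponent $\vartheta$ and transports of order $\omega$, we bound the error after $j$ serious steps and prove finite length when $\omega>\vartheta$. The operators are assumed bounded, and the initial stepsizes bounded away from zero.
- **Matching examples (Theorem 4.1).** Under the parameter conditions (4.1), the sublinear rates are attained on a convex function. The iterates can fail to converge for every $\omega\le\vartheta$, including the endpoint.
- **The role of continuity (Theorem 4.2).** Under the same conditions, continuity alone gives no rate. Without continuity, the method can converge to a nonstationary point.

For $\vartheta=1/2$, our function equals $r^2/8+K|u|$ near its minimizers, and the results read as follows.

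| Transport | Worst-case error after $j$ serious steps | Iterates |
|---|---|---|
| $\omega=1$ | linear convergence | converge |
| $1/2<\omega<1$ | $\Theta(j^{-\omega/(1-\omega)})$ | converge |
| $0<\omega\le1/2$ | $\Theta(j^{-\omega/(1-\omega)})$ | may fail to converge |
| continuous | arbitrarily slow | may fail to converge |

The construction first prescribes a run and then interpolates data that produce it, as in the worst-case examples of Cartis et al. [15]. Here the interpolated object is the transport rather than the function.

Section 2 recalls the method. Section 3 proves the upper bounds, Section 4 constructs the examples, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Outline of the method

Let $n=\dim\mathcal M$ and let $R$ be a smooth retraction. A vector transport is a continuous family of invertible linear maps $\mathcal T_\eta:T_x\mathcal M\to T_{R_x(\eta)}\mathcal M$, $\eta\in T_x\mathcal M$, with $\mathcal T_0=I$. Put $\beta_\eta=\|\mathrm DR_x(\eta)[\eta]\|/\|\eta\|$ and $\beta_0=1$. The *locking condition* is $\beta_\eta\mathcal T_\eta\eta=\mathrm DR_x(\eta)[\eta]$. For a Clarke subgradient $g\in\partial f(R_x(\eta))$, write
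$$\hat g=\beta_\eta\mathcal T_\eta^{-1}g,\qquad \alpha(\eta,g)=\max\{|f(x)-f(R_x(\eta))+\langle\hat g,\eta\rangle|,\ \gamma\|\eta\|^2\}.$$

We recall [1, Algorithm 1] with locality exponent $\nu=2$ and tolerance zero. Its parameters are positive and satisfy
$$\rho<1\le\Gamma,\quad t_{\min}<1\le t_{\max},\quad \mu_0<\mathrm{Inj}_R(\mathcal M),\quad \kappa<\tfrac12,\quad \theta_{\rm L}<\theta_{\rm T},\quad \theta_{\rm T}+\theta_{\rm A}<\theta_{\rm R}<\tfrac12 ,$$
where $\mathrm{Inj}_R(\mathcal M)$ is the injectivity radius of $R$. The parameters $\gamma,\theta,D>0$ are unrestricted.

Iteration $k$ starts with a center $x_k$, a basic subgradient $g_m\in\partial f(x_k)$, an aggregate pair $(\tilde g_k,\tilde\alpha_k)$, and a positive-definite operator $\mathcal H_k$. Initially $(\tilde g_1,\tilde\alpha_1)=(g_m,0)$ and $w_1=\|\tilde g_1\|^2$. For $k\ge2$, $w_k=\langle\tilde g_k,\mathcal H_k\tilde g_k\rangle+2\tilde\alpha_k$. The method stops if $w_k=0$.

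*(i) Line-search.* Set $d_k=-\mathcal H_k\tilde g_k$ and choose $0<t^k_{\rm I}\le\min\{t_{\max},\mu_0/\|d_k\|\}$. Start with $t_{\rm A}=0$ and $t=t_{\rm U}=t^k_{\rm I}$. At each trial, compute $y=R_{x_k}(td_k)$, $g\in\partial f(y)$ and $\alpha=\alpha(td_k,g)$.

- (L1) If $f(y)\le f(x_k)-\theta_{\rm T}tw_k$, set $t_{\rm A}=t$. Otherwise set $t_{\rm U}=t$.
- (L2) If $f(y)\le f(x_k)-\theta_{\rm L}tw_k$, and either $t\ge t_{\min}$ or $\alpha>\theta_{\rm A}w_k$, return a *serious step*.
- (L3) If $-\alpha+\langle\hat g,d_k\rangle\ge-\theta_{\rm R}w_k$ and $(t-t_{\rm A})\|d_k\|<\theta$, return a *null step*.
- (L4) Otherwise try some $t\in[t_{\rm A}+\kappa(t_{\rm U}-t_{\rm A}),\,t_{\rm U}-\kappa(t_{\rm U}-t_{\rm A})]$.

*(ii) Serious step.* The center becomes $y$, the basic subgradient becomes $g$, and the aggregate pair becomes $(g,0)$. The operator is conjugated by $\mathcal T_{td_k}$. Put $s_k=\mathcal T_{td_k}(td_k)$ and $\tilde u_k=g-\mathcal T_{td_k}g_m$, with the old $g_m$. The inverse BFGS update with this pair is applied if $\langle\tilde u_k,s_k\rangle>\rho$.

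*(iii) Null step.* The center is kept. The new aggregate pair minimizes
$$(q,b)\mapsto\langle q,\mathcal H_kq\rangle+2b\quad\text{over}\quad \mathrm{conv}\{(g_m,0),(\hat g,\alpha),(\tilde g_k,\tilde\alpha_k)\}.\tag{2.1}$$
The minimizing pair is unique, by strict convexity in $q$. Put $\tilde u_k=\mathcal T_{td_k}^{-1}g-g_m$ and $v_k=\mathcal H_k\tilde u_k-td_k$. An SR1 update is applied if $\langle\tilde g_k,v_k\rangle<0$ and either $i_{\rm C}=0$ or
$$\rho\|\tilde g_{k+1}\|^2\le\frac{\langle\tilde g_{k+1},v_k\rangle^2}{\langle\tilde u_k,v_k\rangle}\quad\text{and}\quad\rho n\le\frac{\|v_k\|^2}{\langle\tilde u_k,v_k\rangle}.\tag{2.2}$$

*(iv) Scaling and correction.* Let $\check{\mathcal H}$ be the resulting operator. If $\|\check{\mathcal H}\tilde g_{k+1}\|>D$, it is scaled so that this norm equals $D$. A *correction* then adds $\rho I$ if
$$\langle\tilde g_{k+1},\check{\mathcal H}\tilde g_{k+1}\rangle+2\tilde\alpha_{k+1}<\rho\|\tilde g_{k+1}\|^2,$$
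or if $i_{\rm C}=1$ and an update was just applied. This gives $\mathcal H_{k+1}$. The flag $i_{\rm C}$ changes permanently from $0$ to $1$ once at least $\Gamma$ corrections have been made.

These rules give, for $k\ge2$ (see [1, Lemmas 4.1 and 4.2]),
$$w_k\ge\rho\|\tilde g_k\|^2,\qquad(\tilde g_k,\tilde\alpha_k)=\sum_i\Lambda_i\big(\hat g_i,\alpha(\eta_i,g_i)\big).\tag{2.3}$$
Here $\Lambda_i\ge0$, $\sum_i\Lambda_i=1$, $\|\eta_i\|\le\mu_0$ and $g_i\in\partial f(R_{x_k}(\eta_i))$.

### 2.2 Notations and assumptions

**Definition 2.1.** A transport has *order* $\omega\in(0,1]$ if, in local coordinates, its matrix is $I+O(\|\eta\|^\omega)$ as $\eta\to0$, locally uniformly in the base point.

This does not depend on the chart. An $\omega$-Hölder transport has order $\omega$, and a $C^1$ transport has order one.

We call $f$ *weakly convex* if every point has a chart in which $f$ becomes convex after a quadratic is added. Finite maxima of $C^2$ functions are examples. We say that $f$ has *Łojasiewicz exponent* $\vartheta$ at $\bar x$ if, for some $c>0$,
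$$\mathrm{dist}(0,\partial f(x))\ge c\,(f(x)-f(\bar x))^\vartheta$$
for all $x$ near $\bar x$ with $f(x)>f(\bar x)$.

The first assumption collects the standing hypotheses of [1].

**Assumption 1.** The transport is isometric and satisfies the locking condition, $\mathrm{Inj}_R(\mathcal M)>0$, and $\{x:f(x)\le f(x_1)\}$ is bounded.

**Assumption 2.** The function $f$ is weakly convex and the transport has order $\omega$. The run has infinitely many serious steps, $\sup_k\|\mathcal H_k\|<\infty$, and $\inf_kt^k_{\rm I}>0$. At every cluster point, $f$ has Łojasiewicz exponent $\vartheta\in[1/2,1)$.

Let $X_j$ be the center after $j$ serious steps, and put
$$f_*=\lim_kf(x_k),\qquad\Delta_j=f(X_j)-f_*.$$
The letters $c,C$ denote positive constants that may change from line to line. For positive quantities, $A\asymp B$ means $cB\le A\le CB$.

## 3 Convergence rates

Assumptions 1 and 2 hold throughout this section. All centers and trial points lie in a compact set, so the transported subgradients and the directions are bounded. Boundedness of $\mathcal H_k$ gives
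$$\|d_k\|^2\le Cw_k.\tag{3.1}$$

The first lemma passes to a nearby point with a small subgradient, a device used in [16, 11].

**Lemma 3.1.** *For all large $k$, $w_k\ge c\,(f(x_k)-f_*)^{2\vartheta/\omega}$.*

*Proof.* The set of cluster points is compact, $f=f_*$ on it, and $x_k$ approaches it. It suffices to prove the estimate near one cluster point $\bar x$. Since $f(x_k)-f_*$ is bounded, we may also assume that $w_k$ is small.

Work in a coordinate ball of radius $3\varrho$ about $\bar x$ on which the Łojasiewicz inequality holds. Write $g^\flat$ for the coordinate vector of the form $\langle g,\cdot\rangle$. For small $\varrho$, weak convexity gives
$$f(y')\ge f(y)+g^\flat\cdot(y'-y)-C|y'-y|^2,\qquad g\in\partial f(y),\tag{3.2}$$
on this ball.

Let $x=x_k$ satisfy $|x-\bar x|<\varrho$, let $|\zeta|\le\varrho$, and consider a term of (2.3). If $\|\eta_i\|$ is below a fixed small constant, then
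$$y_i:=R_x(\eta_i)=x+\eta_i+O(\|\eta_i\|^2),\qquad \hat g_i^\flat=g_i^\flat+O(\|\eta_i\|^\omega).$$
The second relation follows from $\langle\hat g_i,\cdot\rangle=\beta_{\eta_i}\langle g_i,\mathcal T_{\eta_i}\cdot\rangle$ and $\beta_{\eta_i}=1+O(\|\eta_i\|)$. Hence (3.2) yields
$$\begin{aligned}f(x+\zeta)&\ge f(y_i)+\hat g_i^\flat\cdot(\zeta-\eta_i)-C\big(\|\eta_i\|^\omega|\zeta|+\|\eta_i\|^{1+\omega}+|\zeta|^2\big)\\&\ge f(x)-\alpha(\eta_i,g_i)+\hat g_i^\flat\cdot\zeta-C\big(\|\eta_i\|^{2\omega}+|\zeta|^2\big).\end{aligned}$$
After increasing $C$, the last bound also holds for the remaining terms, by boundedness.

Jensen's inequality gives $\sum_i\Lambda_i\|\eta_i\|^{2\omega}\le(\tilde\alpha_k/\gamma)^\omega$. Averaging and using (2.3), we obtain a constant $C_1$ with
$$f(x+\zeta)\ge f(x)-C_1(w_k^\omega+|\zeta|^2)\qquad(|\zeta|\le\varrho).$$

Let $\zeta_*$ minimize $f(x+\zeta)+2C_1|\zeta|^2$ over $|\zeta|\le\varrho$. Comparison with $\zeta=0$ gives $|\zeta_*|^2\le w_k^\omega$, so $\zeta_*$ is an interior point. Therefore
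$$\mathrm{dist}(0,\partial f(x+\zeta_*))\le Cw_k^{\omega/2},\qquad f(x)\le f(x+\zeta_*)+2C_1w_k^\omega.$$
The Łojasiewicz inequality gives $f(x+\zeta_*)-f_*\le Cw_k^{\omega/(2\vartheta)}$. Since $2\vartheta\ge1$, the lemma follows. ∎

**Lemma 3.2.** *The stepsizes of the serious steps are bounded away from zero.*

*Proof.* Isometry and locking give $\langle\hat g,\eta\rangle=\langle g,\mathrm DR_x(\eta)[\eta]\rangle$. In coordinates, $\mathrm DR_x(\eta)[\eta]=R_x(\eta)-x+O(\|\eta\|^2)$. By weak convexity and compactness, every sufficiently short trial thus satisfies
$$e:=f(x_k)-f(y)+t\langle\hat g,d_k\rangle\ge-Ct^2\|d_k\|^2.$$
If also $t\le1$ and the test in (L1) fails, then
$$-\alpha+\langle\hat g,d_k\rangle\ge-\theta_{\rm T}w_k+\frac et-|e|-\gamma t^2\|d_k\|^2\ge-\theta_{\rm T}w_k-(2C+\gamma)t\|d_k\|^2 .$$
By (3.1) and $\theta_{\rm T}<\theta_{\rm R}$, there is $t_0\in(0,\inf_kt_{\rm I}^k]$ such that every trial $t<t_0$ failing (L1) satisfies (L3).

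Consider the first trial $t<t_0$ of a line-search, if there is one. By (L4), $t\ge\kappa t_0$. If it fails (L1), the search ends at this trial. Otherwise $t_{\rm A}=t$, and all later trials are at least $t$. Thus every returned stepsize is at least $\kappa t_0$. ∎

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold.*

*(i) If $\omega=2\vartheta=1$, then $\Delta_j$ converges linearly to zero. Otherwise $\Delta_j=O(j^{-\omega/(2\vartheta-\omega)})$.*

*(ii) If $\omega>\vartheta$, then $\{x_k\}$ has finite length, and its limit $x_*$ satisfies $\mathrm{dist}(X_j,x_*)=O(\Delta_j^{1-\vartheta/\omega})$.*

*Proof.* We use the summation argument of [9, 10]. Put $s=2\vartheta/\omega\ge1$, and let $k$ be the iteration leading from $X_j$ to $X_{j+1}$. For large $j$, the two lemmas give
$$\Delta_j-\Delta_{j+1}\ge cw_k\ge c\Delta_j^s.$$
For $s=1$ this is linear convergence. For $s>1$ it implies $\Delta_{j+1}^{1-s}-\Delta_j^{1-s}\ge c(s-1)$, which proves (i). By (3.1),
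$$\mathrm{dist}(X_j,X_{j+1})\le C\sqrt{w_k}\le C\frac{\Delta_j-\Delta_{j+1}}{\Delta_j^{\vartheta/\omega}}\le C\int_{\Delta_{j+1}}^{\Delta_j}b^{-\vartheta/\omega}\,\mathrm db .$$
Summation proves (ii). ∎

**Remark 3.1.** The loss for $\omega<1$ requires a nonsmooth objective. If $f$ is $C^2$, continuity of the transport and compactness give
$$\|\hat g_i-\mathrm{grad}f(x_k)\|\le\tfrac12\|\mathrm{grad}f(x_k)\|+C\|\eta_i\|.$$
Averaging yields $\|\mathrm{grad}f(x_k)\|\le C\sqrt{w_k}$. The conclusions for $\omega=1$ then hold without any assumption on the order.

## 4 Lower bounds

In this section, the parameters satisfy
$$\gamma\rho\le\frac1{12},\qquad t_{\min}\le\frac{\rho\mu_0}{3D},\tag{4.1}$$
and the initial stepsize is always $t^k_{\rm I}=\min\{1,\mu_0/\|d_k\|\}$. The values in [1, Section 6.1] are $\gamma=0.15$, $\mu_0=0.18$, $D=1$ and $t_{\min}=2.22\times10^{-16}$. They satisfy (4.1) with either of the values $\rho=0.1$ and $\rho=10^{-3}$ used there.

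The idea is as follows. In a valley of slope $\sigma$, the large normal components of two subgradients cancel under aggregation. Rotating one of them through an angle $O(\sigma)$ cancels the slope as well. An $\omega$-Hölder transport can do this over a distance $\ell\asymp\sigma^{1/\omega}$. The method then moves sideways by about $\ell$ and lowers $f$ by only about $\ell^2$.

### 4.1 The objective and the initial iterations

Let $\mathcal M=\mathbb R^2\times(\mathbb R/4\mu_0\mathbb Z)^3$ with the flat metric and $R_x(\eta)=x+\eta$. Then $\mathrm{Inj}_R(\mathcal M)=2\mu_0$ and $\beta\equiv1$, and locking means $\mathcal T_\eta\eta=\eta$.

Write points as $(r,u,\xi)$ with $r,u\in\mathbb R$. Identify all tangent spaces with $\mathbb R^5$, with basis $e_1,\dots,e_5$. For a vector $z$, let $z_1,\dots,z_5$ be its components and $z_A$ its projection onto $A=\mathrm{span}\{e_3,e_4,e_5\}$.

Fix $\vartheta\in[1/2,1)$. Put $p=1/(1-\vartheta)\ge2$ and $G=2D/\rho$, and fix $K>0$ with $6\rho K<\min\{\mu_0,\theta,D\}$. For a small $\bar r\in(0,1)$, define
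$$f(r,u,\xi)=h(r)+K|u|,\qquad h(r)=\begin{cases}|r|^p/(4p),&r\le\bar r,\\ \bar r^p/(4p)+G(r-\bar r),&r\ge\bar r.\end{cases}\tag{4.2}$$
For $0<r\le\bar r$, put
$$\sigma(r)=r^{p-1}/4\le r/4,\qquad g(r)=\sigma(r)e_1+Ke_2\in\partial f(r,0,\xi).$$

For small $\bar r$, the function $f$ is geodesically convex with bounded sublevel sets, and $0\le h''\le1/4$ on $(0,\bar r)$. Its minimizers form the torus $r=u=0$, where it has Łojasiewicz exponent $\vartheta$. Indeed, near this torus, $\mathrm{dist}(0,\partial f)$ is at least $K$ if $u\ne0$ and equals $|r|^{p-1}/4$ if $u=0$.

Let $J=e_2e_3^{\rm T}+e_3e_2^{\rm T}$ and $N=\lceil\Gamma\rceil$. We consider operators of the form
$$H=a(I+\tau J)+(a_1-a)e_1e_1^{\rm T},\qquad\rho I\preceq H\preceq3\rho I,\qquad\tfrac3{10}3^{-N}\le\tau\le\tfrac16.\tag{4.3}$$

**Lemma 4.1.** *Let $i_{\rm C}=1$, let $\mathcal H_k=H$ satisfy (4.3), and suppose that $\|H\tilde g_{k+1}\|\le D$. Suppose that iteration $k$ is either a null step, or a serious step with $\mathcal T_{td_k}=I$ and $\langle\tilde u_k,s_k\rangle\le\rho$. Then $\mathcal H_{k+1}=H$.*

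*Proof.* In a null step, $\tilde u_k=H^{-1}v_k-t\tilde g_k$. If $\langle\tilde g_k,v_k\rangle<0$, then $\langle\tilde u_k,v_k\rangle>\|v_k\|^2/(3\rho)$. Since $n=5$, (2.2) fails. So no update is applied in either case. There is no scaling by assumption, and no correction because $H\succeq\rho I$. ∎

**Lemma 4.2.** *Let $\bar r$ be small and $\mathcal H_1=I+J/2$. Suppose that $\mathcal T=I$ at base points with $r\ge\bar r$. For a suitable $x_1$ and choice of subgradients, the first $j_0=N+2$ iterations are serious steps. They end at a center $(r,0,0)$ with $0<r\le\bar r-\rho\sigma(\bar r)$, with basic subgradient $g(r)$, with $i_{\rm C}=1$, and with an operator satisfying (4.3).*

*Proof.* Start at $(\bar r+\min\{G,\mu_0\}+N\min\{3D,\mu_0\},\,0,\,0)$, and select the subgradient $Ge_1$ while $r>\bar r$. A step within the linear part of $h$ lowers $f$ by $tw_k$. Its direction has norm $G$ for $k=1$ and, as the next computation shows, norm $3D$ afterwards. By (4.1), $t^k_{\rm I}\ge t_{\min}$, so the first trial is accepted.

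In iterations $1,\dots,N$, we have $\tilde u_k=0$ and no BFGS update. Scaling reduces the eigenvalue of $e_1$ to $D/G=\rho/2$, and a correction follows. By induction,
$$\mathcal H_{k+1}=\tfrac32\rho\big(I+\tfrac123^{-k}J\big),\qquad1\le k\le N.$$
Thus $i_{\rm C}=1$ after iteration $N$.

Iteration $N+1$ ends at $r=\bar r$, where we select $\sigma(\bar r)e_1$. If BFGS is skipped, the operator is unchanged. Otherwise, only the eigenvalue of $e_1$ changes, to a positive number at most $3D/(G-\sigma(\bar r))\le2\rho$, and a correction adds $\rho I$. No scaling occurs, and (4.3) holds in both cases.

The next direction is $-a_1\sigma(\bar r)e_1$. Since $a_1<3$, the unit step ends at some $r\ge\bar r/4$. Since $h''\le1/4$, it lowers $f$ by at least $\frac58w_k$ and is accepted. Select $g(r)$ there. Lemma 4.1 shows that the operator is unchanged. ∎

From now on, the subgradient selected at a center $(r,0,\xi)$ is always $g(r)$. All other trial points will be points of differentiability.

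### 4.2 The iterations between two serious steps

The constants in the next lemma depend only on $K$ and the parameters of the method.

**Lemma 4.3.** *There is $c_*\in(0,1]$ such that the following holds for all small $\bar r$. Suppose that a serious step has just led to $x=(r,0,\xi)$ with $0<r<\bar r$, basic subgradient $g(r)$, $i_{\rm C}=1$, and an operator $H$ satisfying (4.3). Put $\sigma=\sigma(r)$ and let $0<\ell\le c_*\sigma$. Then there are vectors $\eta^1,\dots,\eta^L,\eta^+$ and skew-symmetric matrices $S^1,\dots,S^L$ with these properties.*

*(i) $S^i\eta^i=0$ and $\|S^i\|=O(\sigma)$. Any two of $0,\eta^1,\dots,\eta^L,\eta^+$ are at least $\rho\ell/6$ apart.*

*(ii) Suppose that $\mathcal T_{\eta^i}=\exp S^i$ and $\mathcal T_{\eta^+}=I$ at $x$. Then the method makes null steps with trial points $x+\eta^i$, followed by a serious step to $x+\eta^+=(r_+,0,\xi_+)$. Each line-search ends at its first trial $t=1$, and the operator remains $H$.*

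*(iii) We have $r/2\le r_+<r$, and*
$$r-r_+\asymp\ell^2/\sigma,\qquad f(x)-f(x+\eta^+)\asymp\ell^2,\qquad\langle\eta^+,e_5\rangle\asymp\|\eta^+\|\asymp\ell .$$

*Proof.* Write $g=g(r)$ and $P_0=\langle g,Hg\rangle\ge\rho K^2$. For an aggregate pair $(\tilde g,\tilde\alpha)$, put $z=H\tilde g$ and $P=\langle g,z\rangle$. We maintain the following conditions, with a constant $C_0$ fixed in Step 3:

- (A1) $P=\langle\tilde g,z\rangle+\tilde\alpha\le P_0$.
- (A2) $z_5=0$, $\|z_A\|\ge\tau\|z\|/4$, and $\|z\|\ge\rho\ell/6$.
- (A3) Either $(\tilde g,\tilde\alpha)=(g,0)$, or $z_1=0$ and $\tilde\alpha\ge2\gamma\|z\|^2+C_0\ell^2$.

They hold initially, because $Hg=(a_1\sigma,aK,a\tau K,0,0)$ and $\sigma$ is small. Given such a pair, put
$$\varepsilon=\ell+\sigma P/P_0.$$
Then
$$\ell\le\varepsilon\le2\sigma,\qquad\varepsilon\le\ell+O(\sigma\|z\|),\qquad z_1=O(\varepsilon\|z\|).\tag{4.4}$$
For the last estimate, note that $z_1\neq0$ only for the initial pair, for which $\varepsilon\ge\sigma$ and $\|z\|\ge\rho K$.

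**Step 1: the trial gives a null step.** By (A1), $\|z\|^2\le3\rho P$. Hence $\|z\|\le3\rho\|g\|\le6\rho K$, and the first trial point is $y=x-z$.

We have $Kz_2=P-\sigma z_1>0$. Indeed, either $z_1=0$, or $P=P_0$ and $z_1=O(\sigma)$. So $f$ is differentiable at $y$, with gradient
$$g'=\sigma'e_1-Ke_2,\qquad\sigma'=h'(r-z_1)=\sigma+O(|z_1|).$$
The same alternative gives
$$f(y)-f(x)\ge P-2\sigma z_1>0,\qquad-\langle g',z\rangle=P-(\sigma+\sigma')z_1\ge P/2 .$$

Isometry and locking give $\langle\hat g,z\rangle=\langle g',z\rangle$. The linearization error is therefore at most $z_1^2/8\le\gamma\|z\|^2$ in absolute value. By (4.1),
$$\alpha=\gamma\|z\|^2\le P/4.\tag{4.5}$$
Thus (L2) fails and (L3) holds.

**Step 2: the transported subgradient.** Let $e_*\in A$ be a unit vector orthogonal to $z_A$, and let $\chi_1\in[-\varepsilon,\varepsilon]$. Both are chosen in Steps 4 and 5. We seek
$$\hat g=-g+\varepsilon e_*+\chi_1e_1+\chi_2e_2+\chi_3\frac{z_A}{\|z_A\|}$$
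such that $\langle\hat g,z\rangle=\langle g',z\rangle$ and $\|\hat g\|=\|g'\|$. These two equations are
$$\chi_3\|z_A\|=-\chi_2z_2+(\sigma+\sigma'-\chi_1)z_1,$$
$$\chi_2^2+\chi_3^2-2K\chi_2=\sigma'^2-(\sigma-\chi_1)^2-\varepsilon^2.$$

By (A2) and (4.4), the first equation makes $\chi_3$ an affine function of $\chi_2$, with slope $O(1)$ and constant term $O(\sigma\varepsilon)$. The right side of the second is $O(\sigma\varepsilon)$. Substitution gives a quadratic in $\chi_2$ whose coefficients are $O(1)$, $-2K+O(\sigma\varepsilon)$ and $O(\sigma\varepsilon)$. Its small root is real and continuous in $\chi_1$, and it gives
$$\chi_2,\chi_3=O(\sigma\varepsilon).\tag{4.6}$$

The projections of $\hat g$ and $g'$ onto $z^\perp$ have equal length. By (A2), this length is at least $K\tau/4-O(\sigma)$. The projections differ by $O(\sigma)$, so a plane rotation of $z^\perp$ through an angle $O(\sigma)$ takes the first to the second. Hence there is a skew-symmetric $S$ with
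$$Sz=0,\qquad\|S\|=O(\sigma),\qquad(\exp S)\hat g=g'.$$
We record $(\eta^i,S^i)=(-z,S)$. If $\mathcal T_{-z}=\exp S$, the transported subgradient is $\hat g$.

**Step 3: the subproblem.** Put $q=(1-\lambda)g+\lambda\hat g$, where $\lambda\in\mathbb R$ minimizes $\langle q,Hq\rangle+2\lambda\alpha$. Since $\hat g=-g+O(\varepsilon)$,
$$\lambda=\frac{\langle g,H(g-\hat g)\rangle-\alpha}{\langle g-\hat g,H(g-\hat g)\rangle}=\frac12-\frac\alpha{4P_0}+O(\varepsilon),\qquad q=\frac{\alpha}{2P_0}g+O(\varepsilon).\tag{4.7}$$
By (4.5), $\lambda\in[2/5,3/5]$. Put $z^+=Hq$ and $P_+=\langle g,z^+\rangle$. Optimality in $\lambda$ and comparison with $\lambda=0$ give
$$0<P_+=\langle\hat g,z^+\rangle+\alpha=\langle q,z^+\rangle+\lambda\alpha\le P_0.\tag{4.8}$$

The pair $(q,\lambda\alpha)$ therefore solves (2.1) if the optimality condition also holds at the third vertex:
$$\langle\tilde g,z^+\rangle+\tilde\alpha\ge P_+.\tag{4.9}$$
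For the initial pair this is an equality. In general, (4.4), (4.5) and (4.7) give
$$P_+-\langle\tilde g,z^+\rangle=\langle q,Hq\rangle+\lambda\alpha-\langle z,q\rangle\le\alpha+O(\varepsilon^2+\varepsilon\|z\|)\le2\gamma\|z\|^2+C_0\ell^2$$
for small $\sigma$ and a suitable $C_0$. No earlier constant depends on $C_0$, so this fixes it. Now (4.9) follows from (A3).

Thus the new aggregate pair is $(q,\lambda\alpha)$, and it satisfies (A1). In particular $\|z^+\|\le6\rho K$, so Lemma 4.1 keeps the operator equal to $H$.

The first component of $q$ is $q_1=(1-2\lambda)\sigma+\lambda\chi_1$. By (4.5) and (4.7),
$$|1-2\lambda|\sigma\le\frac{\sigma P}{8P_0}+O(\sigma\varepsilon)\le\frac\varepsilon5.$$
Consequently,
$$q_1<0\ \text{ for }\chi_1=-\varepsilon,\qquad q_1\ge\varepsilon/5\ \text{ for }\chi_1=\varepsilon.\tag{4.10}$$

**Step 4: the case $\|z\|>M\ell$.** Here $M$ is a large constant. Choose $e_*\in\mathrm{span}\{e_3,e_4\}$ with $b:=\langle e_*,e_3\rangle\ge0$. By (4.10) and continuity, choose $\chi_1$ with $q_1=0$. Then $z_1^+=z_5^+=0$ and $z_2^+=P_+/K>0$.

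The form of $H$ and (4.6) give
$$z_A^+=\tau z_2^+e_3+a(q_A-\tau^2q_3e_3),\qquad q_A=\lambda\varepsilon e_*+O(\sigma\varepsilon).$$
Hence
$$2\|z_A^+\|\ge\langle z_A^+,e_*+e_3\rangle=(1+b)\big(\tau z_2^++a\lambda\varepsilon(1-\tau^2b)\big)+O(\sigma\varepsilon)\ge\tau z_2^++\rho\varepsilon/3.$$
Since $\|z^+\|\le z_2^++\|z_A^+\|$, the new pair satisfies (A2).

Next, $\|z\|\,\|Hg\|\le3\rho P_0$. So (4.1), (4.4) and (4.7) give
$$\|z^+\|\le\tfrac32\gamma\rho\|z\|+O(\varepsilon)\le\tfrac18\|z\|+O(\ell+\sigma\|z\|)\le\tfrac14\|z\|$$
for large $M$ and small $\sigma$. Take also $M^2\ge4C_0/\gamma$. Then
$$\lambda\alpha\ge\tfrac25\gamma\|z\|^2\ge2\gamma\|z^+\|^2+C_0\ell^2,$$
which is (A3). The construction can therefore be repeated. After finitely many null steps, $\|z\|\le M\ell$.

**Step 5: the case $\|z\|\le M\ell$.** Choose $e_*=-e_5$. For small $\sigma$, we have $\ell\le\varepsilon\le2\ell$. Moreover $q_5=-\lambda\varepsilon$, $q=O(\ell)$ and $\alpha=O(\ell^2)$. By (4.8), $P_+\asymp\ell^2$, uniformly in $\chi_1$.

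Consider
$$Kz_2^+=P_+-\sigma a_1q_1.$$
By (4.10), this is positive at $\chi_1=-\varepsilon$. At $\chi_1=\varepsilon$ it is at most $C\ell^2-\rho\sigma\ell/5$, which is negative if $c_*$ is small. Choose $\chi_1$ with $z_2^+=0$. Then
$$z_1^+=P_+/\sigma\asymp\ell^2/\sigma,\qquad-z_5^+=a\lambda\varepsilon\ge\tfrac25\rho\ell,\qquad\|z^+\|=O(\ell).$$

This completes the last null step. The next trial step is $\eta^+=-z^+$, and it keeps $u=0$. For small $c_*$, we have $z_1^+\le r/2$. By convexity and $h''\le1/4$,
$$P_+\Big(1-\frac{P_+}{8\sigma^2}\Big)\le f(x)-f(x+\eta^+)\le P_+ .$$
The current value of $w$ is $P_++\lambda\alpha\le2P_+$. Since $\theta_{\rm L}<1/2$ and $P_+/\sigma^2=O(c_*^2)$, test (L2) holds at $t=1$ for small $c_*$. In this serious step, $\langle\tilde u_k,s_k\rangle=O(\sigma^2)\le\rho$, so Lemma 4.1 applies. This proves (ii) and (iii).

Finally, the norms $\|\eta^i\|$ are at least $\rho\ell/6$ and decrease by a factor of at least four at each step. Every $\eta^i$ is orthogonal to $e_5$, whereas $\langle\eta^+,e_5\rangle\ge2\rho\ell/5$. This gives the separation in (i). ∎

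### 4.3 The vector transport and the main results

Start with Lemma 4.2, and apply Lemma 4.3 at the successive centers $X_j=(r_j,0,\xi_j)$, $j\ge j_0$. At each center we may choose any $\ell_j\in(0,c_*\sigma_j]$, where $\sigma_j=\sigma(r_j)$. This prescribes a run and pairs $(\eta_j^i,S_j^i)$. The next lemma produces a single transport that realizes them.

**Lemma 4.4.** *There is a family of orthogonal matrices $\mathcal T_\eta$, with $\mathcal T_0=I$ and $\mathcal T_\eta\eta=\eta$, for which RQNBM performs the prescribed run. It has the following properties.*

*(i) $\sup\|\mathcal T_\eta-I\|=O(\sigma(\bar r))$.*

*(ii) If $r_j\to0$, then $\mathcal T$ is continuous.*

*(iii) Suppose that $\sigma_j=O(\ell_j^\omega)$ and $\mathrm{dist}(X_j,X_{j'})\ge c\ell_j$ for all distinct $j,j'\ge j_0$. Then $\mathcal T$ is $\omega$-Hölder on $T\mathcal M=\mathcal M\times\mathbb R^5$.*

*Proof.* Put
$$\varrho_j=\min\Big\{\frac{\rho\ell_j}{20},\ \frac13\inf_{j'\ge j_0,\ j'\ne j}\mathrm{dist}(X_j,X_{j'})\Big\}.$$
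This is positive because $r_j$ is strictly decreasing. Let $B_j^i\subset T\mathcal M$ be the closed ball of radius $\varrho_j$ about $(X_j,\eta_j^i)$. By Lemma 4.3(i), these balls are disjoint. They avoid the zero section and all serious steps. By Lemma 4.2, they also avoid the base points with $r\ge\bar r$.

Choose smooth functions $\psi_j^i:T\mathcal M\to[0,1]$ that are supported in $B_j^i$, equal one at its center, and have Lipschitz constant $O(1/\varrho_j)$. Let $\Pi_\eta$ be the orthogonal projection onto $\eta^\perp$. Define
$$\mathcal T_\eta=\exp\Big(\sum_{j,i}\psi_j^i(x,\eta)\,\Pi_\eta S_j^i\Pi_\eta\Big),\qquad\eta\in T_x\mathcal M.$$
The exponent is skew-symmetric and annihilates $\eta$, so $\mathcal T_\eta$ is orthogonal and fixes $\eta$. It takes all the values required in Lemmas 4.2 and 4.3, so the run is the prescribed one.

The summands have disjoint supports. Those of index $j$ are finite in number and have norm $O(\sigma_j)$. This proves (i). If $r_j\to0$, the sum converges uniformly, which proves (ii).

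In case (iii), $\varrho_j\asymp\ell_j$, and $\|\eta\|\ge c\ell_j$ on $B_j^i$. A summand of index $j$ thus has Lipschitz constant $O(\sigma_j/\ell_j)$. Its $\omega$-Hölder seminorm is therefore $O(\sigma_j/\ell_j^\omega)=O(1)$. At most two summands contribute to the difference between two values of the sum, and $\exp$ is Lipschitz on skew-symmetric matrices. This proves (iii). ∎

**Theorem 4.1.** *Suppose that (4.1) holds and that $t^k_{\rm I}=\min\{1,\mu_0/\|d_k\|\}$. Let $\vartheta\in[1/2,1)$ and $\omega\in(0,1]$, with $\omega<2\vartheta$. For the convex function (4.2) with small $\bar r$, there are an $\omega$-Hölder transport and a run of RQNBM satisfying Assumptions 1 and 2 such that:*

*(i) $f_*=\min f$ and $\Delta_j\asymp j^{-\omega/(2\vartheta-\omega)}$.*

*(ii) If $\omega\le\vartheta$, then $\{x_k\}$ does not converge. Every point of the circle $\mathbb R/4\mu_0\mathbb Z$ is the last coordinate of a cluster point.*

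*(iii) If $\omega>\vartheta$, then the limit $x_*$ satisfies $\mathrm{dist}(X_j,x_*)\asymp j^{-(\omega-\vartheta)/(2\vartheta-\omega)}$.*

*Proof.* Choose $\ell_j=c_*\sigma_j^{1/\omega}$. This sequence is decreasing. Since $r_j-r_{j+1}\asymp\sigma_j^{2/\omega-1}$, we have $r_j\to0$.

We first check the separation required in Lemma 4.4(iii). By monotonicity of $\ell_j$, it suffices to take $j'>j$. Let $V$ be the total advance of the last coordinate from $X_j$ to $X_{j'}$, measured in $\mathbb R$. By Lemma 4.3(iii), $V\asymp\sum_{i=j}^{j'-1}\ell_i$. There are three cases.

- If $V\le2\mu_0$, the distance is at least $V\ge c\ell_j$.
- If $r_{j'}\le r_j/2$, the distance is at least $r_j/2\ge\ell_j$.
- Otherwise, $\ell_i/\sigma_i\asymp\ell_j/\sigma_j$ for $j\le i<j'$. Then $r_j-r_{j'}\asymp V\ell_j/\sigma_j\ge2\mu_0\ell_j$.

Thus the transport is $\omega$-Hölder. The operators are eventually constant and the initial stepsizes are eventually one, so Assumptions 1 and 2 hold.

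Put $s=2\vartheta/\omega>1$. We have $\Delta_j=h(r_j)$ and $\sigma_j\asymp\Delta_j^\vartheta$. Lemma 4.3(iii) gives
$$\Delta_j-\Delta_{j+1}\asymp\Delta_j^s,\qquad\Delta_{j+1}\ge2^{-p}\Delta_j.$$
Hence $\Delta_{j+1}^{1-s}-\Delta_j^{1-s}\asymp1$, which proves (i).

It follows that the last coordinate has positive increments of order
$$\ell_j\asymp j^{-\vartheta/(2\vartheta-\omega)}.$$
If $\omega\le\vartheta$, they tend to zero and have infinite sum. Since the iterates lie in a compact set, this proves (ii). If $\omega>\vartheta$, their tail sum gives the lower bound in (iii), and Theorem 3.1 gives the upper bound. ∎

We close with the two cases in which no order is assumed.

**Theorem 4.2.** *Suppose that (4.1) holds and that $t^k_{\rm I}=\min\{1,\mu_0/\|d_k\|\}$. Consider the function (4.2) with $p=2$ and small $\bar r$.*

*(i) For every positive sequence $b_j\to0$, there are a continuous transport satisfying Assumption 1 and a run with $f(X_j)-\min f\ge b_j$ for all large $j$.*

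*(ii) If continuity is removed from the definition of a transport, there are a transport satisfying Assumption 1 and a run converging to a nonstationary point. Moreover, $\sup\|\mathcal T_\eta-I\|=O(\bar r)$, which can be made arbitrarily small.*

*Proof.* Call the index $j$ *long* if $\ell_j=c_*\sigma_j$. Call it *short* if $\ell_j$ is chosen so small that $\ell_j\le2^{-j}$ and $r_{j+1}\ge(1-2^{-j})r_j$. Since $j_0\ge3$, all short indices together reduce $r$ by a factor of at most two. So does one long index.

(i) We may assume that $b_j$ is nonincreasing. Make $j$ long if $h(r_j/4)\ge b_j$, and short otherwise.

There are infinitely many long indices, since otherwise $r_j$ would stay bounded away from zero while $b_j\to0$. Each long index reduces $r_j$ by at least $c\sigma_j$. Hence $r_j\to0$, and the transport is continuous by Lemma 4.4(ii).

If $i$ is the last long index before $j$, then $r_j\ge r_i/4$. Therefore $h(r_j)\ge b_i\ge b_j$.

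(ii) Make every index short. The serious steps have summable lengths, so the centers converge to a point $(r_*,0,\xi_*)$ with $r_*\ge r_{j_0}/2>0$. Every subgradient there has first component $\sigma(r_*)>0$. The bound on the transport is Lemma 4.4(i). ∎

## 5 Conclusions

In this paper, we have determined how the guarantees for RQNBM with the quadratic locality measure depend on the vector transport. Under the parameter conditions (4.1), the continuity required in [1] cannot be removed. It also yields neither a rate nor convergence of the iterates, even for a convex function with quadratic growth on a flat manifold. Under Assumptions 1 and 2, convergence of the iterates is guaranteed exactly when the order $\omega$ of the transport exceeds the Łojasiewicz exponent $\vartheta$. For $\omega<2\vartheta$, the worst-case objective error is $\Theta(j^{-\omega/(2\vartheta-\omega)})$.

The upper bounds count serious steps and assume bounded operators. The transports in the examples are constructed for the purpose, and the slowdown does not occur for $C^1$ transports, which have order one.
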